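# Limits on Horizon-Free Reinforcement Learning with Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Episodic reinforcement learning is a framework for learning to control an unknown system by repeated trial. When the state is visible, the dynamics are time-invariant and the total reward is at most one, the number of episodes needed has a bound independent of the horizon $H$. We show that no such bound exists when the state is hidden. Three states and two actions already require $\Omega(\log H)$ episodes. With $S$ states and $2\le A\le S$ actions, $(\log H)^{\Omega(S^3A)}$ episodes are required for large $S$ and $H$, so no fixed power of $\log H$ suffices either. We prove that the order of this exponent is exact when the only feedback is the arrival of the reward. More generally, polylogarithmically many episodes suffice whenever the observations are rarely surprising, or the learner competes with finite-memory controllers. Neither upper bound assumes observability. The proofs parallel an idea from stochastic reservoir computing: a limit on how fast probabilities can change is a limit on how many distinguishable signals a system can carry.

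## I. Introduction

Partially observable Markov decision processes (POMDPs) are controlled stochastic systems whose state can only be inferred from their outputs. A learner interacts with such a system in episodes of $H$ steps and must return a nearly optimal policy. Jiang and Agarwal [1] asked whether a long horizon is in itself a statistical obstacle, once the total reward of an episode is normalized to one. For visible states the answer is now known to be no. In this paper we settle whether horizon-free learning remains possible when the state is hidden.

We will assume that the numbers of states, actions and observations are finite, and that the dynamics are the same at every step. The number of unknown parameters then does not grow with $H$. We count episodes and place no restriction on computation.

Our approach has a parallel in Polloreno's study of stochastic reservoir computers [2]. That work considers "switching signals", which are probabilities that sum to one and peak at different inputs. It argues that a limit on the rate of change of probabilities leaves room for few such signals, and that a learner who samples only zeros cannot tell signals apart. We observe that a hard exploration problem is a family of switching signals whose input is the action sequence. The role of the horizon is to determine how sharp these signals can be. We use this terminology, but none of the theorems of [2].

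Our first result, Theorem IV.2, turns a rate limit into upper bounds that are polylogarithmic in $H$. Our second and main result, Theorem V.6, constructs $(\log H)^{\Omega(S^3A)}$ switching signals from $S$ states. It rules out horizon-free learning of POMDPs, and it matches the first result for environments whose only feedback is the reward.

## II. Background

For tabular processes with visible states, Wang et al. [3] obtained a sample complexity polylogarithmic in $H$ by constructing a net of optimal policies. Li, Wang and Yang [4] removed the dependence on $H$, and Zhang, Ji and Du [5] did so with polynomial dependence on $S$ and $A$. Recent work [6, 7] refines the remaining factors. A polylogarithmic dependence is also known for latent Markov decision processes whose hidden context is revealed after each episode [8].

With hidden states, importance sampling gives bounds that scale as $A^H$ [9], and observability conditions give bounds polynomial in $H$ [11, 12]. For time-invariant dynamics of fixed size, rounding the parameters also gives a bound polynomial in $H$. The familiar lower bounds of order $A^{\Omega(H)}$ [10, 11] use combination locks with a new secret at every step. They need time-dependent dynamics or a number of states that grows with $H$. We know of no earlier lower bound that grows with $H$ for time-invariant POMDPs of fixed size with normalized reward.

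Several of our tools are borrowed. The rate limit is a consequence of the coin theorem of Brody and Verbin [13] and Steinberger [14], whose argument we include. Amplification by AND/OR trees is due to Valiant [15], and at bounded depth to Amano [16] and others. Policing an input string by hidden, repeated random checks goes back to Freivalds [17] and to Condon and Lipton [18]. Our main task is to build an environment in which *no* action sequence can test many candidate parameters at once.

Throughout, $\log$ has base two. The constants $c$, $C$, $S_0$, and those implicit in $O$, $\Omega$ and $\Theta$, are absolute.

## III. Partially Observed Environments

**Definition III.1.** An *environment* has $S$ states, $A$ actions, $Y$ observations and a kernel $P(y,s'\mid s,a)$. An episode starts in state $1$ and lasts $H\ge2$ steps. In each step the agent chooses an action $a$, the pair $(y,s')$ is drawn from the kernel, and the agent sees only $y$. It earns $r(y)\in[0,1]$, where $r$ is known. We require $\sum_{t\le H}r(y_t)\le1$ almost surely under every policy.

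A policy may be randomized and may use the entire history of actions and observations. Its expected total reward is $V_P(\pi)$. A random initial state can be simulated with one extra state.

**Definition III.2.** The *sample complexity* of a class of environments at accuracy $\varepsilon$, relative to a policy class $\Pi$, is the least $K$ with the following property. Some learner, after $K$ episodes in any environment $P$ of the class, returns with probability at least $2/3$ a policy of value at least $\sup_{\pi\in\Pi}V_P(\pi)-\varepsilon$. Unless stated otherwise, $\Pi$ contains all policies.

**Definition III.3.**

1. An environment is *silent* if its observations are $0$ and $1$, with $r(y)=y$.
2. Let $\hat y_t$ be a most likely observation under $P$, given the history and the current action, chosen arbitrarily on impossible histories. A *surprise* is a step with $y_t\ne\hat y_t$. The *surprise number* of $P$ is the largest expected number of surprises in an episode under any policy.
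3. An *$M$-state controller* is a policy with a memory $\mu_t\in[M]$ and a fixed initial memory. It draws $a_t$ from a law depending on $(t,\mu_t)$, and $\mu_{t+1}$ from a law depending on $(t,\mu_t,a_t,y_t)$.

A silent environment has surprise number at most one, since always predicting $0$ errs at most once. Controllers may depend arbitrarily on time. They include all policies that use a fixed window of recent observations.

The next lemma is our limit on the rate of change of probabilities. A step-by-step comparison would give a factor $H$ in place of the polylogarithm.

**Lemma III.4.** *Consider two Markov chains on $w$ states with the same initial state and transition matrices $P_t$ and $Q_t$, for $t\le T\le H$. Suppose that $e^{-\delta}P_t\le Q_t\le e^{\delta}P_t$ entrywise. Then the expectations of any $[0,1]$-valued function of the final state differ by at most*
$$(e^\delta-1)\,(8\log H)^{w-1}.$$

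*Proof.* See the Appendix. ∎

## IV. Predictable Environments and Finite Controllers have Polylogarithmic Sample Complexity

We treat two settings together.

- **(a)** The environments have surprise number at most $R\ge1$, and $\Pi$ contains all policies. Put $w=S+2$.
- **(b)** The environments are arbitrary, and $\Pi$ consists of the $M$-state controllers. Put $w=SM+1$ and $R=1$.

Let $d=S^2AY$ be the number of kernel entries, and let $0<\varepsilon\le1/2$. We first show that there are few essentially different environments.

**Lemma IV.1.** *In either setting, the environments can be partitioned into*
$$J\le(2RY/\varepsilon)^{Cd}\,(2\log H)^{Cwd}$$
*cells such that $|V_P(\pi)-V_Q(\pi)|\le\varepsilon/4$ for all $\pi\in\Pi$ and all $P,Q$ in the same cell.*

*Proof.* Let $R'=\lceil8R/\varepsilon\rceil$ in (a) and $R'=1$ in (b). Set
$$\Lambda=(8\log H)^{w-1},\qquad \zeta=\frac{\varepsilon^2}{128HSY},\qquad \delta=\frac{\varepsilon^2}{256R'\Lambda}.$$
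Label a kernel entry $p$ as "small" if $p<\zeta$, and by $\lfloor\ln(p/\zeta)/\delta\rfloor$ otherwise. A cell consists of the environments with given labels. There are at most $(2+\ln(1/\zeta)/\delta)^d$ cells, which gives the stated bound.

Let $P$ and $Q$ share a cell. Form $P^\circ$ and $Q^\circ$ by deleting the small entries and renormalizing each row. By coupling, the two replacements together change the expectation of a $[0,1]$-valued payoff by at most $2HSY\zeta=\varepsilon^2/64$. The entries of $P^\circ$ and $Q^\circ$ agree within a factor $e^{2\delta}$, and so do any nonnegative combinations of them with common coefficients. Note that $e^{2\delta}-1\le4\delta$.

*Setting (a).* It suffices to consider deterministic $\pi$. Define surprises using the predictor of $P$. Let the payoff $u$ equal $1$ if there are at least $R'$ surprises, and $\min\{1,\sum_tr(y_t)\}$ otherwise. Then
$$V_Q(\pi)\le \mathbb E_Qu,\qquad \mathbb E_Pu\le V_P(\pi)+R/R',\tag{1}$$
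where the second inequality is Markov's.

For $0\le j\le R'$, let hybrid $j$ use $P^\circ$ up to and including the $j$th surprise, and $Q^\circ$ afterwards. The expected payoffs of hybrids $0$ and $R'$ are $\mathbb E_{Q^\circ}u$ and $\mathbb E_{P^\circ}u$.

To compare hybrids $j-1$ and $j$, condition on the history and hidden state just after surprise $j-1$, or at the start if $j=1$. If that surprise never occurs, the hybrids coincide. Otherwise, all actions and observations are determined in advance until the next surprise. If it occurs at time $t$ with outcome $(y,s')$, the conditional expected payoff is a number $h_t(y,s')\in[0,1]$ common to both hybrids.

Replace that outcome by a jump to an absorbing state of payoff $1$ with probability $h_t(y,s')$, and to an absorbing state of payoff $0$ otherwise. We obtain two chains on $S+2$ states to which Lemma III.4 applies. Consecutive hybrids therefore differ by at most $4\delta\Lambda$, and the extreme ones by at most $\varepsilon^2/64$. With (1),
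$$V_Q(\pi)-V_P(\pi)\le\varepsilon/8+\varepsilon^2/32\le\varepsilon/4.$$
Exchanging $P$ and $Q$ gives the other inequality.

*Setting (b).* The hidden state and the memory form a chain on $SM$ states. Add an absorbing state, entered at step $t$ with probability $\lambda r(y_t)$, where $\lambda=\varepsilon/4$. Under $P$ it is reached with probability
$$F_P=\mathbb E_P\Big[1-\prod_t\big(1-\lambda r(y_t)\big)\Big].$$
Since the total reward is at most one, $\lambda V_P(\pi)-\lambda^2/2\le F_P\le\lambda V_P(\pi)$, and likewise for $Q$. Lemma III.4, applied to $P^\circ$ and $Q^\circ$, gives $|F_P-F_Q|\le\varepsilon^2/64+4\delta\Lambda=\varepsilon^2/32$. The values therefore differ by at most $\lambda/2+\varepsilon^2/(32\lambda)=\varepsilon/4$. ∎

**Theorem IV.2.** *The sample complexity at accuracy $\varepsilon$ is at most*
$$(2RY/\varepsilon)^{O(S^2AY)}(2\log H)^{O(S^3AY)}\quad\text{in setting (a)},$$
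$$(2Y/\varepsilon)^{O(S^2AY)}(2\log H)^{O(MS^3AY)}\quad\text{in setting (b)}.$$

*Proof.* Choose one environment from each nonempty cell, and a policy in $\Pi$ that is optimal for it. The policy from the true cell is $\varepsilon/2$-optimal by Lemma IV.1. Run each policy for $\lceil8\varepsilon^{-2}\ln(6J)\rceil$ episodes. By Hoeffding's inequality, with probability at least $2/3$ every value is estimated to within $\varepsilon/4$. The empirically best policy is then $\varepsilon$-optimal. ∎

## V. Connections to Combination Locks

All environments in this section are silent. Until the reward arrives, a policy receives no information. Its value is therefore an average of values $V_P(\mathbf a)$ of action sequences $\mathbf a\in[A]^H$, with weights that do not depend on $P$.

### A. A lower bound from switching signals

**Definition V.1.** A finite family $(P_\theta)_{\theta\in\mathcal F}$ is a *$B$-switching family at accuracy $\varepsilon$* if
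$$\sum_{\theta\in\mathcal F}V_\theta(\mathbf a)\le B\ \text{ for every }\mathbf a,\qquad \max_{\mathbf a}V_\theta(\mathbf a)\ge\varepsilon+\tfrac1{10}\ \text{ for every }\theta .$$

**Lemma V.2.** *Such a family has sample complexity at least $2|\mathcal F|/(3B)-10$ at accuracy $\varepsilon$.*

*Proof.* Fix the learner's random seed. Let $\mathbf a_1,\dots,\mathbf a_K$ be the sequences it plays, and $\hat\pi$ its output, when every observation is zero. Under $P_\theta$, it sees a nonzero observation with probability at most $\sum_kV_\theta(\mathbf a_k)$. Otherwise it returns $\hat\pi$, which succeeds only if $V_\theta(\hat\pi)\ge1/10$. That holds for at most $10B$ values of $\theta$. The success probabilities thus sum to at most $BK+10B$. Averaging over the seed gives $2|\mathcal F|/3\le B(K+10)$. ∎

**Corollary V.3.** *Silent environments with three states and two actions have sample complexity at least $\lfloor\log(H-1)\rfloor/12-10$ at accuracy $1/4$.*

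*Proof.* The action *wait* moves state $1$ to $2$, and state $2$ to $3$, each with probability $\lambda$. The action *take* pays $1$ in state $2$ and always moves to the absorbing state $3$. Taking after $k$ waits has value
$$k\lambda(1-\lambda)^{k-1}.$$
Let $\lambda=2^{-j}$ for $1\le j\le\log(H-1)$. At $k=1/\lambda$ the value is at least $1/e>1/4+1/10$. For any $k\ge1$ it is at most $2k\lambda e^{-k\lambda}\le2\min\{k\lambda,1/(k\lambda)\}$. These bounds sum over $j$ to at most $8$, so Lemma V.2 applies with $B=8$. ∎

### B. Sharp monotone signals

To obtain larger families, we hide secrets in the biases of coins. For integers $m\ge2$ and $L\ge3m$, set
$$N=L^m,\qquad p_j=\exp\!\big(-3m\,e^{-j/N}\big)\quad(0\le j\le N).\tag{2}$$
The $p_j$ increase with $j$ and are at most $1/m$.

**Lemma V.4.** *For each $j\in[N]$ there is an AND/OR tree of depth $m+2$ and fan-in at most $e^{7L}$ with the following property. If its leaves are independently true with probability $p_j$, it is true with probability at least $1-2e^{-L/2}$. If they are true with probability $p_{j-1}$, it is true with probability at most $2e^{-L/2}$.*

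*Proof.* For a bit that is true with probability $p$, call $-\ln p$ its AND-rate and $-\ln(1-p)$ its OR-rate. A gate applied to $k$ independent copies multiplies the rate of its own type by $k$. The decreasing function $\phi(x)=-\ln(1-e^{-x})$ converts either rate into the other. Moreover,
$$e^x\phi(x)=\sum_{i\ge1}e^{-(i-1)x}/i$$
is decreasing and at least one.

We alternate gate types, beginning with AND, and maintain the following invariant after $t$ levels. Measured in the type of the next gate, one hypothesis has rate at most $\rho_t$ and the other has rate at least $\rho_te^{\Delta_t}$, where
$$\Delta_t=L^{t-m},\qquad e^{-6L}\le\rho_t\le L .$$
This holds at $t=0$ with $\rho_0=-\ln p_j$.

For $t\le m$, use fan-in $k=\lceil L/\rho_t\rceil$, so that $L\le k\rho_t\le2L$. Set $\rho_{t+1}=\phi(k\rho_te^{\Delta_t})$. Since $\Delta_t\le1$, we have $\rho_{t+1}\ge e^{-6L}$. The monotonicity of $e^x\phi(x)$ gives
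$$1\ge\phi(k\rho_t)\ge\rho_{t+1}\exp\!\big(k\rho_t(e^{\Delta_t}-1)\big)\ge\rho_{t+1}e^{L\Delta_t}.$$
So the invariant is preserved, with the two hypotheses exchanged.

After $m+1$ levels, $\Delta_{m+1}=L$ and $\rho_{m+1}\le e^{-L}$. A final gate of fan-in $\lceil e^{-L/2}/\rho_{m+1}\rceil$ makes one rate at most $2e^{-L/2}$ and the other at least $e^{L/2}$. The output thus identifies the hypothesis with error at most $2e^{-L/2}<1/2$. Because the tree is monotone, "true" corresponds to $p_j$. Every fan-in is at most $Le^{6L}+1\le e^{7L}$. ∎

The agent will evaluate such trees on a hidden register $s\in\{-D,\dots,D\}$, where $D=m+3$. A *program* is any sequence of the following instructions. Values that are not mentioned stay unchanged.

- $\mathsf{push}$ increases $|s|$ by one if $0<|s|<D$, keeping the sign.
- $\mathsf{pop}$ decreases $|s|$ by one if $|s|\ge2$, keeping the sign.
- $\mathsf{clear}^\pm$ sends $\pm1$ to $0$.
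- $\mathsf{set}^\pm$ sends $0$ to $\pm1$.
- A *call* independently applies $\mathsf{set}^+$ with probability $p$, and $\mathsf{set}^-$ otherwise.

Let $g(p)$ be the probability that the program, started at $0$, ends with $s>0$.

**Lemma V.5.** *For every program, $g$ is nondecreasing. Every AND/OR tree of depth $h\le m+2$ and fan-in at most $F$ has a program of at most $(5F)^h$ instructions for which $g(p)$ is the probability that the tree is true.*

*Proof.* Each deterministic instruction is a nondecreasing map of the register, and $\mathsf{set}^-\le\mathsf{set}^+$ pointwise. Coupling the calls proves the first claim.

For the second, we construct programs that send $0$ to $+1$ or $-1$ according to the value of the tree, and that fix every $s$ with $1\le|s|\le D-h$. A leaf is a call. For an AND of subtrees with programs $G_1,\dots,G_k$, use
$$\mathsf{push};\ G_1;\ \mathsf{clear}^+;\ \dots;\ G_k;\ \mathsf{clear}^+;\ \mathsf{set}^+;\ \mathsf{pop}.$$
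Started at $0$, the register returns to $0$ after each true subtree, and stays at $-1$ after the first false one. It ends at $+1$ exactly when all subtrees are true. A starting value with $1\le|s|\le D-h$ is pushed to magnitude between $2$ and $D-h+1$, preserved by the middle part, and restored by $\mathsf{pop}$. For OR, exchange the signs. If each $G_i$ has length at most $\ell$, the new length is at most $F(\ell+1)+3\le5F\ell$. ∎

The increments $g(p_j)-g(p_{j-1})$ are our switching signals. A suitable program makes any chosen one nearly $1$, while for every program they are nonnegative and sum to at most $1$.

### C. A lower bound on the exponent

**Theorem V.6.** *Let $S\ge S_0$, $A\ge2$ and $\ln H\ge S^{10}$. Silent environments with $S$ states and $A$ actions have sample complexity at least*
$$(\ln H)^{cS^3\min\{A,S\}}$$
*at accuracy $1/4$. For $2\le A\le S$, their sample complexity is $(\log H)^{\Theta(S^3A)}$.*

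*Proof.* The upper bound is Theorem IV.2(a) with $R=1$ and $Y=2$. For the lower bound we construct a switching family with $O(m)$ states.

*The secret.* Let $m_1$ be the largest power of $2$ not exceeding $m$, and $m_2$ the largest power of $3$ not exceeding $m$. Let $m_3$ be the largest power of $5$ not exceeding $\min\{m,A\}$. Put
$$n=m_1m_2m_3\ge m^2\min\{m,A\}/30 .$$
By the Chinese remainder theorem, we may identify an *address* $b\in\mathbb Z_n$ with its residues $(i,k,a)$ modulo $(m_1,m_2,m_3)$. The secret is a vector $\theta\in\mathcal F=[N]^{\mathbb Z_n}$, with $N$ as in (2).

*The input format.* The environment reads letters of thirteen kinds. These are the six deterministic instructions, together with $\langle$, $\rangle$, $\mathsf x$, $\mathsf y$, $\mathsf{next}$, $\mathsf{end}$ and $\mathsf f_a$, where $0\le a<m_3$.

A letter is spelled by five actions. The first four give its kind in binary. The fifth gives $a$, and is ignored for the other kinds. Decoding multiplies the number of states by at most $31$, since the fifth action is used at once and need not be stored. An invalid spelling leads to an absorbing *dead* state, which emits zeros.

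A call to address $(i,k,a)$, with $0\le i<m_1$ and $0\le k<m_2$, is written
$$\langle\ \mathsf x^{i}\ \mathsf y\ \mathsf x^{m_1-i}\ \mathsf f_a\ \mathsf x^{k}\ \mathsf y\ \mathsf x^{m_2-k}\ \rangle .\tag{3}$$
A *block* is a program, with its calls written in this way, followed by $\mathsf{next}$. The occurrences of $\mathsf{end}$ divide the input into *rounds*. A round is *well formed* if it consists of one or more blocks followed by $\mathsf{end}$. It is *legal* if, in addition, the number of blocks is a multiple of $n$ and every call in block $b=0,1,\dots$ has address $b\bmod n$.

*Checking the format.* There are four deterministic automata with $O(m)$ states each, such that a round is legal exactly when all four accept. The first checks that the round is well formed, by counting the letters $\mathsf x$ in each half of (3). The other three need only be correct on well-formed rounds.

The second keeps the block number modulo $m_1$ in a counter. In the first half of a call it decrements the counter at each $\mathsf x$, and it requires the value $0$ at $\mathsf y$. This half contains exactly $m_1$ letters $\mathsf x$, so the counter is then restored. The automaton also requires the value $0$ at $\mathsf{end}$. The third does the same modulo $m_2$ in the second half of each call. The fourth keeps the block number modulo $m_3$, compares it with the subscript of each $\mathsf f_a$, and requires $0$ at $\mathsf{end}$.

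*Checking the secret.* A fifth, probabilistic automaton executes the programs. At the start of each block it draws a fresh uniform bit $z\in\{0,1\}$ and sets $s=0$. It executes a call to address $b$ with bias $p_{\theta_b-1+z}$, as follows.

If $s\ne0$, it ignores the call. If $s=0$, it counts $i$ and holds that value until it reads $\mathsf f_a$. It then replaces $i$ by a random element of $\mathbb Z_{m_2}\cup\{\bot\}$, choosing each $k'\in\mathbb Z_{m_2}$ with probability
$$p_{\theta_{(i,k',a)}-1+z}.$$
These probabilities sum to at most $m_2/m\le1$. Each following $\mathsf x$ decrements the element, with $\bot$ fixed. At $\mathsf y$ the automaton sets $s=+1$ if the element is $0$, and $s=-1$ otherwise. It ignores the rest of the call.

At $\mathsf{next}$, the automaton rejects unless $\mathbf 1\{s>0\}=z$. At $\mathsf{end}$ it accepts if it has not rejected. Its behavior on rounds that are not well formed is immaterial. The address counters are used only when $s=0$, so they add to the size of the register instead of multiplying it. This automaton therefore also has $O(m)$ states.

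*The environment.* In each round, $P_\theta$ secretly chooses one of the five automata uniformly at random and runs it. A rejection leads to the dead state. Upon acceptance, with probability $\gamma=1/|\mathcal F|$ the environment pays the reward and enters the dead state. Otherwise a new round begins.

This environment is silent and time-invariant. It has at most $C_0m$ states for some absolute $C_0\ge40$. Take
$$m=\lfloor S/C_0\rfloor,\qquad L=\lfloor\ln H/(20m)\rfloor,$$
and pad with unreachable states. Then $L\ge(\ln H)/S\ge\max\{S^9,\sqrt{\ln H}\}$, and $mn\le m^4\le\sqrt L$. Since $|\mathcal F|=L^{mn}$, a sufficiently large $S_0$ ensures $m\ge2$ and
$$2n|\mathcal F|e^{-L/2}\le1/10.\tag{4}$$

*The signals have bounded sum.* Fix an action sequence. Let $q_j(\theta)$ be the probability that its $j$th complete round is accepted, given that the round is begun. We claim that
$$q_j(\theta)\le19/20\quad\text{for all but at most one }\theta.\tag{5}$$
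If the round is illegal, one of the first four automata rejects, so $q_j(\theta)\le4/5$ for all $\theta$.

Suppose the round is legal, and let $g_b$ be the function of the program in block $b$, for $0\le b<n$. The fifth automaton passes this block with probability
$$\tfrac12+\tfrac12\big(g_b(p_{\theta_b})-g_b(p_{\theta_b-1})\big).$$
By Lemma V.5, at most one value of $\theta_b$ makes this exceed $3/4$. Hence at most one vector $\theta$ passes all of these blocks with probability above $3/4$. The fifth automaton is chosen with probability $1/5$, which proves (5).

For each $t$, at most one $\theta$ is the exception in more than half of the first $t$ rounds. Every other $\theta$ has $\prod_{j\le t}q_j(\theta)\le(19/20)^{t/2}$. Summing over complete rounds,
$$\sum_\theta V_\theta(\mathbf a)=\sum_t\gamma(1-\gamma)^{t-1}\sum_\theta\prod_{j\le t}q_j(\theta)\le1+\gamma|\mathcal F|\sum_{t\ge1}(19/20)^{t/2}\le40.$$

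*Every signal has a peak.* Given $\theta$, form a legal round of $n$ blocks in which block $b$ evaluates the tree of Lemma V.4 for $j=\theta_b$. This round is rejected with probability at most $2ne^{-L/2}$. Repeat it $|\mathcal F|$ times. By (4), the reward arrives with probability at least
$$1-(1-\gamma)^{|\mathcal F|}-2n|\mathcal F|e^{-L/2}\ge1-1/e-1/10>1/2 .$$
An instruction takes at most $2m+5$ letters, so the number of actions is at most
$$15(2m+5)\,n|\mathcal F|\,(5e^{7L})^{m+2}\le e^{20mL}\le H .$$

We have constructed a $40$-switching family at accuracy $1/4$, of size
$$|\mathcal F|=L^{mn}\ge(\ln H)^{m^3\min\{m,A\}/60}.$$
Lemma V.2 gives a sample complexity of at least $|\mathcal F|/60-10$, and the theorem follows. ∎

## VI. Discussion

### A. Linear and Quantum Environments

Lemma III.4 uses the fact that the hidden state is a classical random variable. A low-dimensional linear description, such as a predictive state representation [19], is not enough for a polylogarithmic bound. The following example is a form of the tradeoff between sensitivity and bandwidth in quantum sensing [20].

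**Proposition VI.1.** *For large $H$, silent environments with three actions and one hidden qubit require at least $2H/3-10$ episodes at accuracy $1/10$.*

*Proof.* The state $\psi\in\mathbb C^2$ starts at $(1,0)$, and the secret is an $H$th root of unity $\omega$. The actions $\pm$ apply a real rotation by $\pm1/H$, followed by $\operatorname{diag}(1,\omega)$. The third action pays $1$ with probability $|\psi_2|^2$, after which the environment is dead.

After $k<H$ rotations, $\psi_1$ is a polynomial in $\omega$ of degree less than $H$, with constant term $\cos^k(1/H)$. By Parseval's identity, the average of $|\psi_1|^2$ over $\omega$ is at least $\cos^{2k}(1/H)\ge1-1/H$. The values of any action sequence therefore sum to at most $1$.

Now fix $\omega$ and let $k=H-1$. For signs $\sigma_t$, the paths that change coordinate exactly once contribute
$$\sin(1/H)\cos^{k-1}(1/H)\sum_{t\le k}\sigma_t\omega^{k-t+1}$$
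to $\psi_2$. Take $\sigma_t$ to be the sign of $\operatorname{Re}(e^{i\varphi}\omega^{k-t+1})$. Averaging over $\varphi$ shows that for some $\varphi$ the sum has modulus at least $2k/\pi$. The remaining paths contribute at most $\sum_{j=3,5,\dots}1/j!=\sinh1-1$. Thus $|\psi_2|\ge2/\pi-\sinh1+1-o(1)$, and the value exceeds $1/5$ for large $H$. The proof of Lemma V.2 applies with $B=1$. ∎

Together with the dead state, these environments evolve linearly in five real dimensions. A polynomial dependence on the horizon, as contemplated in [1], is therefore necessary for linear models of constant dimension.

### B. Implications for Learning

Bounds with a fixed power of $\log H$ are often called nearly horizon-free. Theorem V.6 shows that POMDPs admit no bound of the form $f(S,A,Y)(\log H)^C$, however quickly $f$ grows. The same environments could be learned with a number of episodes independent of $H$ if their states were shown to the agent [4, 5].

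Our lower bounds apply to the class of all POMDPs, but our polylogarithmic upper bounds do not. If neither the observations nor the policies are restricted, Theorem IV.2 applies only with $R=H$ and gives a polynomial bound. The obstacle is that a policy with unlimited memory can accumulate many noisy observations, which takes it outside Lemma III.4. Whether polylogarithmically many episodes suffice in that generality remains open.

## VII. Conclusion

We have shown that horizon-free reinforcement learning is impossible when the state is hidden, already for three states and two actions. When the only feedback is the reward, the sample complexity for large $S$, long horizons and $2\le A\le S$ is $(\log H)^{\Theta(S^3A)}$.

The exponent has a simple interpretation. An environment has about $S^2A$ parameters, and a chain on $S$ states can resolve each of them to a relative precision of $(\log H)^{-\Theta(S)}$. Finer differences do not affect the value of any policy. At that resolution, a learner can be forced to search through the possibilities one at a time.

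## Appendix: The Coin Problem and Proof of Lemma III.4

A *branching program* of width $w$ and length $T$ reads $x\in\{\pm1\}^T$. It starts at a fixed $s_1\in[w]$, moves to $s_{t+1}=g_t(s_t,x_t)\in[w]$ for $t<T$, and outputs $f(x)=g_T(s_T,x_T)\in\{0,1\}$. For uniform $x$, put
$$I(f)=\sum_t\mathbb E[x_tf(x)].$$
Let $\Lambda_w\ge0$ be the maximum of $I(f)$ over programs of width $w$ and length at most $H$. Complementing the output shows that $|I(f)|\le\Lambda_w$. Following [13, 14], we first prove
$$\Lambda_w\le(8\log H)^{w-1}.\tag{6}$$

For $w=1$ the output depends only on $x_T$, so $\Lambda_1\le1/2$. Let $w\ge2$, and let $v_t(s)$ be the probability of output $1$ from state $s$ at step $t$. For $t<T$,
$$\mathbb E[x_tf]=\tfrac12\sum_s\Pr(s_t=s)\,\big[v_{t+1}(g_t(s,1))-v_{t+1}(g_t(s,-1))\big].$$
Relabel each layer so that $v_t$ is nondecreasing. Exchanging the two transitions out of a state changes neither the functions $v_t$ nor the laws of the states. Without decreasing $I(f)$, we may thus assume $g_t(s,1)\ge g_t(s,-1)$ for all $s$ and all $t<T$.

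If both maps $g_t(\cdot,\pm1)$ are permutations, summing this inequality over $s$ shows that they are equal. Such a step ignores its input and can be absorbed into the next step. We may therefore assume that at every step $t<T$, at least one of the two maps is not injective.

Let $\ell=\lceil2\log H\rceil+1$. For each residue $j$ modulo $\ell$, let $f_j$ be obtained by fixing at random all inputs whose index is not congruent to $j$. Then $I(f)=\sum_j\mathbb E\,I(f_j)$.

Between consecutive free inputs lie $\ell-1$ fixed ones, and each selects a noninjective map with probability at least $1/2$. Except with probability $H2^{-(\ell-1)}\le1/H$, every such stretch contains a noninjective map. In that case at most $w-1$ states are possible before each free input, so $f_j$ has width $w-1$. In every case $I(f_j)\le H/2$. Hence
$$\Lambda_w\le\ell\,(\Lambda_{w-1}+1/2).$$
Induction gives $\Lambda_w\le(2\ell)^{w-1}$, and $2\ell\le8\log H$ proves (6).

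*Proof of Lemma III.4.* Assume $\delta>0$ and put $\kappa=e^\delta-1$. For $u\in[0,1]$, let $F(u)$ be the expected payoff of the chain with matrices $P_t^u=(1-u)P_t+uQ_t$. Fix $u$. The hypothesis gives $|Q_t-P_t|\le\kappa P_t^u$ entrywise, so the matrices
$$W_t^{\pm}=P_t^u\pm(Q_t-P_t)/\kappa$$
are stochastic. They satisfy
$$P_t^{u+v}=\frac{1+\kappa v}2\,W_t^++\frac{1-\kappa v}2\,W_t^- .$$

Let $\bar f(x)$ be the expected payoff when step $t$ uses $W_t^{x_t}$. For small $v$, $F(u+v)$ is the mean of $\bar f$ under independent inputs with $\mathbb Ex_t=\kappa v$. Differentiating at $v=0$ gives $F'(u)=\kappa I(\bar f)$.

Sample in advance a successor for every time, state and sign, and a bit for every final state whose mean is that state's payoff. This expresses $\bar f$ as a mixture of branching programs of width $w$. By (6), $|F'(u)|\le\kappa(8\log H)^{w-1}$. Integrating over $u\in[0,1]$ proves the lemma. ∎
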